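\documentclass[11pt]{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\p}{\partial}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Variable exponents that restore terminal null controllability of subdiffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Subdiffusion of constant exponent is not null controllable when the control avoids an open part of the domain. This work shows that a variable exponent can remove this obstruction in the model of [Li, Liu and Qiu, arXiv:2505.17678]. Given $T>0$ and $a\in(0,1)$, we construct smooth exponents with $\alpha(0)=a$ for which every $L^2$ initial state can be driven to $u(T)=0$. One exponent serves all bounded smooth or convex domains and all nonempty open control regions, and the controls have zero spatial mean. When the control region is not dense in the domain, we determine two thresholds, endpoints included. Null controllable exponents with $\alpha(0)=a$ exist in the Gevrey class of order $\sigma$ if and only if $\sigma>2/a-1$. Among Lipschitz exponents with this initial value, they are dense in the $C^{0,\gamma}$ norm for $0<\gamma<a$ and nowhere dense for $a\le\gamma<1$. The exponents depend on $T$, and the state is not required to stay at rest after $T$.
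\end{abstract}

\section{Introduction}
\subsection{Model problem}
Subdiffusion equations describe transport in heterogeneous media, and a time-dependent exponent allows them to follow a crossover between diffusive regimes. Their analysis has been developed by the convolution method of Zheng \cite{Zheng}, and their optimal control by Li, Liu and Qiu \cite{LLQ}. In these works the variation of the exponent is a lower-order perturbation, and the solutions behave much like those of the constant exponent $\alpha(0)$. We ask whether the variation can change what a control is able to achieve.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set that is convex or has a $C^\infty$ boundary, and let $\omega\subset\Omega$ be open and nonempty. We consider the state equation of \cite{LLQ} with an initial state and a localized control:
\begin{equation}\label{Model}
\begin{array}{c}
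\p_tu(\bm x,t)-{}^R\p_t^{1-\alpha(t)}\Delta u(\bm x,t)=c(\bm x,t),\quad(\bm x,t)\in\Omega\times(0,T];\\[0.05in]
u(\bm x,0)=u_0(\bm x),~\bm x\in\Omega;\quad u(\bm x,t)=0,~(\bm x,t)\in\p\Omega\times(0,T].
\end{array}
\end{equation}
With $*$ denoting convolution in time, the fractional operator is
\begin{equation*}
{}^R\p_t^{1-\alpha(t)}\psi:=\p_t(k*\psi),\qquad k(t):=\beta_{\alpha(t)}(t),\qquad\beta_\mu(t):=\frac{t^{\mu-1}}{\Gamma(\mu)}.
\end{equation*}
We fix $T>0$ and $a\in(0,1)$, and take the exponent from the set
$$\mathcal E_a:=\{\alpha:[0,T]\to(0,1)\ \text{Lipschitz},\ \alpha(0)=a\}.$$
We call \eqref{Model}, or its exponent, \emph{null controllable} if for every $u_0\in L^2(\Omega)$ there is a control $c\in L^2(0,T;L^2(\Omega))$, vanishing outside $\omega$, such that $u(\cdot,T)=0$. Our question is whether a null controllable exponent exists when $\Omega\setminus\overline\omega\ne\emptyset$.

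\subsection{Main contributions}
The known results suggest that it does not. Constant-exponent subdiffusion is approximately controllable \cite{FujYam}, but it cannot be brought to rest \cite{LuZua}. Pandolfi \cite{Pan} found an obstruction to reaching zero at a given time for a class of fractional memory kernels. Chorfi, Et-tahri and Maniar \cite{CEM} recently proved that terminal null controllability of the Caputo equation, with controls bounded in time, fails whenever $\Omega\setminus\overline\omega\neq\emptyset$. The reason is that a mode with eigenvalue $\lambda$ is damped only by a factor of order $\lambda^{-1}$, so singularities of $u_0$ outside $\omega$ survive.

The situation is similar for the heat equation with a regular memory term. Halanay and Pandolfi \cite{HalPan} exclude null controllability when the resolvent kernel does not vanish at $T$. Souza and Vanlaere \cite{SouVan} give a hierarchy of such conditions, through an expansion of the flow related to that of \cite{WZZ}. The positive results for fixed control regions recalled in \cite{SouVan} require the memory term to be switched off exponentially fast as $t\to T$.

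We show that the answer for \eqref{Model} is nevertheless positive, and we find how smooth and how abundant the null controllable exponents are.
\begin{itemize}
\item For $\sigma>2/a-1$ and $0<\gamma<a$, every $\alpha\in\mathcal E_a$ is a $C^{0,\gamma}$ limit of exponents of Gevrey order $\sigma$ that are null controllable for all $\Omega$ and $\omega$ at once (Theorem \ref{thm:main}). The controls satisfy $\int_\Omega c\,d\bm x=0$, so they belong to the admissible set of \cite{LLQ}.
\item If $a>2/3$ and $\ln T\ne\Gamma'(a)/\Gamma(a)$, an arbitrarily small monotone crossover from the constant exponent, suitably shaped, is enough (Theorem \ref{thm:mono}).
\item Both thresholds are sharp when $\Omega\setminus\overline\omega\ne\emptyset$. No exponent in $\mathcal E_a$ of Gevrey order $2/a-1$, and in particular no analytic one, is null controllable (Theorem \ref{thm:gevrey}). The null controllable exponents are nowhere dense in $\mathcal E_a$ for the $C^{0,\gamma}$ norm if $a\le\gamma<1$ (Theorem \ref{thm:holder}).
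\end{itemize}
To our knowledge, these are the first subdiffusion equations proved to be null controllable from an arbitrary open set.

The damping factor at time $T$ has an expansion in powers of $\lambda^{-1}$, and all of its coefficients have to be cancelled. This is a nonlinear problem for the kernel, but it becomes linear for perturbations supported in $(T/2,T]$. We solve the resulting moment problem in a Gevrey class, which yields a damping factor $O(e^{-\nu\lambda^\theta})$ with $\theta>1/2$. The same moment problem shows that states with such Fourier coefficients are reachable. For that step we adapt the method of Lebeau and Robbiano \cite{LebRob}, using fractional powers above $1/2$ as in Miller \cite{Mil}. The Gevrey threshold reflects the classical alternative between the Borel--Ritt theorem and Watson's uniqueness theorem \cite{Bal}. The cancellation problem is also akin to the question of which functions generate the Volterra convolution algebra \cite{GinNew}.

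In \S\ref{S:Ref} we represent the solution and expand it at high frequencies. In \S\ref{S:Aux} we solve the moment problem. The null controllable exponents are constructed in \S\ref{S:Null}, and the sharpness of the thresholds is proved in \S\ref{S:Sharp}. The last section lists some remaining questions.

\section{Reformulation of null controllability}\label{S:Ref}
\subsection{Notations and preliminaries}
Let $A=-\Delta$ with the Dirichlet condition, let $\lambda_1>0$ be its first eigenvalue, and let $\Pi_\mu$ be its spectral projection onto the eigenvalues $\le\mu$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $L^2(L^2)$ for $L^2(0,T;L^2(\Omega))$. A hat denotes the Laplace transform in time, and complex powers take their principal values. The letters $Q$ and $\nu$ denote large and small positive constants, respectively, which may change from line to line.

The Gevrey class $G^\sigma$ on an interval consists of the smooth functions with $\sup|f^{(m)}|\le Q^{m+1}m!^\sigma$ for all $m\ge0$. For $\sigma>1$ it contains cut-off functions and is closed under products and composition with analytic maps \cite{Rod}. Its elements on a compact interval extend to $G^\sigma(\mathbb R)$ \cite{Pet}. Most of our cut-offs lie in $G^{1/a}$; note that $1<1/a<2/a-1$.

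Let
$$Bv:=\mathbf 1_\omega\Big(v-\frac1{|\omega|}\int_\omega v\,d\bm x\Big)$$
be the orthogonal projection onto the functions that vanish outside $\omega$ and have zero mean. We use the following spectral inequality, proved in \cite{LebZua} for smooth and in \cite{AEWZ} for convex domains: for every ball $\omega'\Subset\Omega$ there is $K_0$ such that
\begin{equation}\label{LR}
\|v\|\le K_0e^{K_0\sqrt\mu}\|v\|_{L^2(\omega')}\qquad\text{whenever }v=\Pi_\mu v.
\end{equation}

\begin{lemma}\label{lem:spec}
There is $K=K(\Omega,\omega)\ge1$ such that $\|v\|\le Qe^{K\sqrt\mu}\|Bv\|$ whenever $\mu\ge1$ and $v=\Pi_\mu v$.
\end{lemma}
\begin{proof}
Take $0\le\chi\in C_c^\infty(\omega)$ equal to $1$ on a ball, and set $w=Av$. By \eqref{LR},
$$K_0^{-2}e^{-2K_0\sqrt\mu}\|w\|^2\le\int_\omega\chi|w|^2d\bm x=-\int_\omega Bv\,\Delta(\chi\bar w)\,d\bm x\le Q\mu\|Bv\|\|w\|.$$
The claim follows from $\lambda_1\|v\|\le\|w\|$.
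\end{proof}

\subsection{Solution representation}
We call a kernel $k=\beta_a(1+v)$ on $(0,\infty)$ \emph{admissible} if $v$ is real and locally Lipschitz, $v(0+)=0$ and $|v'(t)|\le Qt^{-1/2}$. For $\sigma>1$, we call it \emph{$\sigma$-regular} if, in addition, $k$ vanishes for large $t$ and
\begin{equation}\label{regular}
|t^mv^{(m)}(t)|\le Q^{m+1}m!^\sigma t^{1/2},\qquad m\ge0,~t>0.
\end{equation}

Given $\alpha\in\mathcal E_a$, we extend it slightly beyond $T$ and multiply $\beta_{\alpha(t)}(t)$ by a cut-off equal to $1$ near $[0,T]$. The resulting kernel is admissible. Indeed, before the cut-off we have $1+v=e^w$ with
$$w=(\alpha(t)-a)\ln t-\ln\Gamma(\alpha(t))+\ln\Gamma(a),\qquad|w'|\le Q(1+|\ln t|).$$
If $\alpha$, its extension and the cut-off are in $G^\sigma$, the kernel is $\sigma$-regular. To see this, note that for large $H$ the functions $t\mapsto h^{-1/2}w(ht)$ on $[1/2,1]$ are bounded, uniformly in $h$, in the Banach algebra with norm $\sum_m\|f^{(m)}\|_\infty H^{-m}m!^{-\sigma}$. Hence so are the functions $h^{-1/2}(e^{w(ht)}-1)$, which gives \eqref{regular}.

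Let $k$ be admissible. The generalized identity function of \cite{Zheng,LLQ} is
$$g(t):=(\beta_{1-a}*k)(t)=1+\int_0^1\beta_{1-a}(1-z)\beta_a(z)v(tz)\,dz.$$
Thus $g(0)=1$, $|g'(t)|\le Qt^{-1/2}$, and
\begin{equation}\label{Phi}
\Phi(s):=\frac1{\hat k(s)}=\frac{s^a}{1+\widehat{g'}(s)},\qquad|\widehat{g'}(s)|\le Q(\re s)^{-1/2}.
\end{equation}
Fix $s_0\ge1$ with $\int_0^\infty|g'|e^{-s_0t}dt\le1/2$. For $\re s\ge s_0$ and $\lambda\ge0$ we then have
\begin{equation}\label{sector}
\tfrac12|s|^a\le|\Phi|\le2|s|^a,\qquad|\arg\Phi|\le\tfrac{2\pi}3,\qquad|\Phi+\lambda|\ge\tfrac12(|\Phi|+\lambda).
\end{equation}

Define $S(t,\lambda)$ and $W(t,\lambda)$ by the Volterra equations
$$S+\lambda k*S=1,\qquad W+\lambda k*W=S.$$
By the Neumann series, both are continuous in $t$ and entire in $\lambda$, and their values at $t$ depend only on $k|_{(0,t]}$. Moreover $S(t,0)=1$ and
$$\hat S=\frac{\Phi}{s(\Phi+\lambda)},\qquad\hat W=\frac{\Phi^2}{s(\Phi+\lambda)^2}.$$

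\begin{lemma}\label{lem:S}
For $\lambda>0$ and $t\ge0$, we have $|S(t,\lambda)|\le4e^{s_0t}$ and $|W(t,\lambda)|\le16e^{s_0t}$.
\end{lemma}
\begin{proof}
Let $E_{a,1}$ be the Mittag-Leffler function. Then $e_\lambda=-\p_tE_{a,1}(-\lambda t^a)$ is nonnegative, has integral $1$, and has transform $\lambda/(s^a+\lambda)$ \cite{Jin}. Hence
$$\frac1{1+\lambda\hat k}=\frac{1-\hat e_\lambda}{1+\hat e_\lambda\widehat{g'}}$$
is the transform of a measure $m_\lambda$ with $\int e^{-s_0t}d|m_\lambda|\le4$. Finally, $S=m_\lambda*1$ and $W=m_\lambda*S$.
\end{proof}

We understand \eqref{Model} in the integrated form $u+k*Au=u_0+1*c$, imposed on each eigenmode. By Lemma \ref{lem:S}, its unique solution in $C([0,T];L^2(\Omega))$ is
\begin{equation}\label{Duhamel}
u(t)=S(t,A)u_0+\int_0^tS(t-r,A)c(r)\,dr.
\end{equation}
Null controllability thus means that every state $S(T,A)u_0$ can be reached from zero.

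\subsection{High-frequency expansions}
We write $F(\lambda)\sim\sum_{j\ge1}f_j\lambda^{-j}$ \emph{with order $\tau$ and size $N$} if
$$\Big|F(\lambda)-\sum_{j=1}^{n-1}f_j\lambda^{-j}\Big|\le NQ^nn!^\tau\lambda^{-n},\qquad n\ge1,~\lambda>0.$$
If all $f_j$ vanish, minimizing over $n$ gives
\begin{equation}\label{flat}
|F(\lambda)|\le NQ\lambda^{-1}e^{-\nu\lambda^{1/\tau}}.
\end{equation}

For $j\ge1$, let $\ell_j=\ell_j[k]$ be the real distribution supported in $[0,\infty)$ with
$$\hat\ell_j=\Phi^j/s.$$
We pair it with functions $\psi\in C^\infty[0,\infty)$ for which all the seminorms $[\psi]_m:=\int_0^\infty|\psi^{(m)}|e^{s_0t}dt$ are finite. These functions need not vanish at $0$, since the pairing does not depend on their smooth extension to $t<0$.

\begin{lemma}\label{lem:weak}
Let $k$ be admissible and $[\psi]_m\le NH^mm!^\sigma$ for all $m\ge0$. Then $|\langle\ell_j,\psi\rangle|\le NQ^jj!^{a\sigma}$, and
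\begin{align*}
\int_0^\infty\psi(t)S(t,\lambda)\,dt&\sim\sum_{j\ge1}(-1)^{j+1}\langle\ell_j,\psi\rangle\lambda^{-j},\\
\lambda\int_0^\infty\psi(t)W(t,\lambda)\,dt&\sim\sum_{j\ge1}(-1)^{j+1}j\langle\ell_{j+1},\psi\rangle\lambda^{-j}
\end{align*}
with order $a\sigma$ and size $N$. The constant $Q$ depends only on $H$, $\sigma$ and $a$.
\end{lemma}
\begin{proof}
Suppose $|f(t)|\le e^{s_0t}$, and let $f_n$ be the distribution with transform $\Phi^n\hat f$. With $m=\lceil an\rceil$, we have $f_n=\p_t^mF$, where
\begin{equation}\label{primitive}
\hat F=s^{an-m}(1+\widehat{g'})^{-n}\hat f.
\end{equation}
The choice of $s_0$ gives $|F(t)|\le2^ne^{s_0t}$. Since $m!\le n^{an+1}\le Q^nn!^a$, we obtain
\begin{equation}\label{pair}
|\langle f_n,\psi\rangle|=\Big|\int_0^\infty F\psi^{(m)}dt\Big|\le2^n[\psi]_m\le NQ^nn!^{a\sigma}.
\end{equation}
The case $f=1$ is the first claim. For $x=\Phi/\lambda$ we have
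\begin{align}
s\hat S=\frac x{1+x}&=\sum_{j=1}^{n-1}(-1)^{j+1}x^j+(-1)^{n+1}\frac{x^n}{1+x},\label{geom}\\
s\hat W=\frac{x^2}{(1+x)^2}&=\sum_{j=1}^{n-1}(-1)^{j+1}jx^{j+1}+(-1)^{n+1}x^{n+1}\Big(\frac n{1+x}-\frac x{(1+x)^2}\Big).\nonumber
\end{align}
The functions $s^{-1}(1+x)^{-1}$ and $s^{-1}x(1+x)^{-2}$ are the transforms of $1-S$ and $S-W$. Lemma \ref{lem:S} and \eqref{pair} therefore bound both remainders.
\end{proof}

For regular kernels the expansion holds pointwise in time.

\begin{lemma}\label{lem:point}
Let $k$ be $\sigma$-regular. There are $R>s_0$ and $\nu_0>0$ such that on
$$D:=\{s:\re s\ge R-\nu_0|\im s|^{1/\sigma}\}$$
the function $\Phi$ is holomorphic, satisfies \eqref{sector}, and obeys
\begin{equation}\label{symbol}
\Phi(s)=s^a\big(1+O(|s|^{-1/2})\big).
\end{equation}
Each $\ell_j$ is smooth on $(0,\infty)$, and $|\ell_j(T)|\le Q^jj!^{a\sigma}$. For $n\ge1$ and complex $\lambda\ne0$ with $\inf_D|\Phi+\lambda|>0$,
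\begin{equation}\label{point}
\Big|S(T,\lambda)-\sum_{j=1}^{n-1}(-1)^{j+1}\ell_j(T)\lambda^{-j}\Big|\le\frac{Q^nn!^{a\sigma}|\lambda|^{1-n}}{\inf_D|\Phi+\lambda|}.
\end{equation}
In particular, $S(T,\lambda)\sim\sum_{j\ge1}(-1)^{j+1}\ell_j(T)\lambda^{-j}$ with order $a\sigma$.
\end{lemma}
\begin{proof}
Set $r=(tk)'-ak=t\beta_av'$. The transforms $\hat k$ and $\hat r$ are entire, and $(s^a\hat k)'=-s^{a-1}\hat r$. Choose $\eta\in G^\sigma$ supported in $[1/2,2]$ with $\sum_{h\in2^{\mathbb Z}}\eta(t/h)=1$ for $t>0$. The pieces $r_h=r\,\eta(\cdot/h)$ vanish for large $h$, and \eqref{regular} gives $|r_h^{(m)}|\le Q^{m+1}m!^\sigma h^{a-1/2-m}$.

Let $0<\nu_0\le1$, $|s|\ge2$ and $\re s\ge-\nu_0|\im s|^{1/\sigma}$. We integrate by parts $m$ times and minimize over $m$ to get
$$|\hat r_h(s)|\le Qh^{a+1/2}\exp\big(2\nu_0h|s|^{1/\sigma}-\nu(h|s|)^{1/\sigma}\big).$$
Since $h\le Qh^{1/\sigma}$, a small $\nu_0$ makes the first term in the exponent at most half the size of the second. Summation over $h$ gives $|\hat r(s)|\le Q|s|^{-a-1/2}$, so $(s^a\hat k)'=O(|s|^{-3/2})$. We integrate this along the horizontal half-line from $s$ to $+\infty$. As $|\arg s|\le3\pi/4$, and $s^a\hat k\to1$ on that half-line by \eqref{Phi}, we obtain $s^a\hat k=1+O(|s|^{-1/2})$. For large $R$ this proves the assertions on $\Phi$.

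If a distribution $f$ supported in $[0,\infty)$ has a transform that is holomorphic and polynomially bounded on $D$, then
\begin{equation}\label{contour}
f(t)=\frac1{2\pi\ii}\int_{\p D}e^{st}\hat f(s)\,ds,\qquad t>0.
\end{equation}
Indeed, we may divide $\hat f$ by a high power of $s$, move the inversion contour to $\p D$, and differentiate in $t$. Thus the $\ell_j$ are smooth for $t>0$. The remaining estimates follow from \eqref{geom}, \eqref{sector} and
$\int_{\p D}|e^{sT}||s|^{an-1}|ds|\le Q^nn!^{a\sigma}$.
\end{proof}

\section{Analysis of auxiliary moment problem}\label{S:Aux}
In this section $k$ is admissible, $\delta>0$ and $\sigma>2/a-1$. Set
$$\theta:=\frac1{a\sigma}<\frac1{2-a},\qquad\|\psi\|_\sigma:=\sup_{m\ge0}\frac{\|\psi^{(m)}\|_{L^\infty(0,\infty)}}{m!^\sigma}.$$
The condition on $\sigma$ is exactly what allows us to fix an angle $\varphi$ with
\begin{equation}\label{angle}
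0<\varphi<\frac{\pi a}2,\qquad\theta(\pi-\varphi)<\frac\pi2.
\end{equation}
For $R\ge1$, let $\Sigma_R:=\{R+re^{\ii\vartheta}:r\ge0,\ |\vartheta|\le\varphi\}$. By \eqref{angle},
\begin{equation}\label{outside}
\re(R-z)^\theta\ge\nu|R-z|^\theta\qquad\text{on the closure of }\mathbb C\setminus\Sigma_R.
\end{equation}

\begin{lemma}\label{lem:split}
There is $R_0\ge1$ such that for each $z\in\Sigma_{R_0}$ there are $\psi_z,\tilde\psi_z\in C^\infty[0,\infty)$ with $\psi_z=0$ on $[\delta,\infty)$,
\begin{equation}\label{split:id}
\langle\ell_j,\psi_z+\tilde\psi_z\rangle=z^j\quad(j\ge1),\qquad\int_0^\infty(\psi_z+\tilde\psi_z)S(t,\lambda)\,dt=\frac z{z+\lambda}\quad(\lambda>0),
\end{equation}
and
\begin{equation}\label{split:est}
\|\psi_z\|_{L^\infty}\le Q|z|^{1/a},\qquad\|\psi_z\|_\sigma\le e^{Q|z|^\theta},\qquad[\tilde\psi_z]_m\le Q^{m+1}m!^{1/a}e^{-\nu|z|^{1/a}}.
\end{equation}
\end{lemma}
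\begin{proof}
Let $\varepsilon=\frac12\cos(\varphi/a)>0$. On the disc $|s-z^{1/a}|\le\varepsilon|z|^{1/a}$ we have $\re s\ge\varepsilon|z|^{1/a}$, so \eqref{Phi} gives $\Phi(s)-s^a=o(|z|)$ as $|z|\to\infty$. On its boundary, $|s^a-z|\ge\nu|z|$. For large $R_0$, Rouch\'e's theorem provides a point $s$ of the disc with $\Phi(s)=z$ and $\re s\ge2s_0$.

Take $\chi\in G^{1/a}$ equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,\infty)$, and set
$$\psi_z=\chi\,se^{-st},\qquad\tilde\psi_z=(1-\chi)\,se^{-st}.$$
Then \eqref{split:id} and the first bound in \eqref{split:est} are immediate. For the other two we use Leibniz's rule and the inequality $x^l\le l!^\tau\exp(\tau x^{1/\tau})$. For $\psi_z$, take $x=2|s|$ and $\tau=\sigma$, and note that $|\chi^{(l)}|\le Q2^{-l}l!^\sigma$ since $\sigma>1/a$. This gives $\|\psi_z\|_\sigma\le Q|s|e^{Q|s|^{1/\sigma}}$. For $\tilde\psi_z$, take $x=|s|$ and $\tau=1/a$ to get
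$$[\tilde\psi_z]_m\le Q^{m+1}m!^{1/a}|s|\exp\big(|s|^a/a-\delta\re s/4\big).$$
Both $|s|$ and $\re s$ are comparable to $|z|^{1/a}$, so \eqref{split:est} follows.
\end{proof}

\begin{theorem}\label{thm:moment}
For every $H>0$ there is $Q_*$ with the following property. If $|f_j|\le NH^jj!$ for all $j\ge1$, there is $\psi\in C^\infty[0,\infty)$, vanishing on $[\delta,\infty)$, such that
$$\langle\ell_j,\psi\rangle=f_j\quad(j\ge1),\qquad\|\psi\|_\sigma\le Q_*N.$$
If the $f_j$ are real, $\psi$ can be taken real.
\end{theorem}
\begin{proof}
By \eqref{split:est} and Lemma \ref{lem:weak}, we may enlarge $H$ so that
\begin{equation}\label{tail}
|\langle\ell_j,\tilde\psi_z\rangle|\le H^jj!\,e^{-\nu|z|^{1/a}},\qquad z\in\Sigma_{R_0}.
\end{equation}
Let $\mathcal B$ be the set of $\psi$ that vanish on $[\delta,\infty)$ and satisfy $\|\psi\|_\sigma\le1$. For a polynomial $\Psi(z)=\sum_{j=1}^nx_jz^j$, set
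$$X=\sum_{j=1}^n|x_j|H^jj!,\qquad Y=\sup_{\psi\in\mathcal B}\Big|\sum_{j=1}^nx_j\langle\ell_j,\psi\rangle\Big|.$$
We claim that $X\le Q_*Y$, with $Q_*$ independent of $\Psi$.

For $R\ge R_0$ and $z\in\Sigma_R$, Lemma \ref{lem:split} and \eqref{tail} give
$$|\Psi(z)|\le Ye^{Q|z|^\theta}+Xe^{-\nu R^{1/a}}\le\big(Y+Xe^{-\nu R^{1/a}}\big)e^{QR^\theta+Q|R-z|^\theta}.$$
We apply the maximum principle on $\mathbb C\setminus\Sigma_R$ to $\Psi(z)e^{-Q_1(R-z)^\theta}$ with $Q_1$ large. By \eqref{outside}, this function tends to zero at infinity and is at most $(Y+Xe^{-\nu R^{1/a}})e^{QR^\theta}$ in modulus on the boundary. Hence
$$|\Psi(z)|\le\big(Y+Xe^{-\nu R^{1/a}}\big)e^{QR^\theta+Q|z|^\theta},\qquad z\in\mathbb C,$$
with $Q$ independent of $R$ and $\Psi$. Cauchy's estimate for $x_j$ on the circle $|z|=j^{1/\theta}$ now yields
$$X\le\big(Y+Xe^{-\nu R^{1/a}}\big)e^{QR^\theta}\sum_{j\ge1}H^jj!\,e^{Qj}j^{-j/\theta}.$$
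The series converges because $\theta<1$. Since $\theta<1/a$, a large fixed $R$ absorbs the term in $X$ and proves the claim.

The set $\mathcal B$ is convex and balanced, and it is compact in $C^\infty[0,\infty)$ by the Arzel\`a--Ascoli theorem. The functionals $\ell_j$ are continuous on it. The claim gives $|\sum_{j\le n}x_jf_j|\le Q_*NY$ for all $x\in\mathbb C^n$. By separation of convex sets in $\mathbb C^n$, some $\psi\in Q_*N\mathcal B$ solves the first $n$ equations. By compactness, some $\psi\in Q_*N\mathcal B$ solves all of them. For real data we take its real part.
\end{proof}

\section{Analysis of null controllability}\label{S:Null}
\subsection{Reachable states}
We first show that sufficiently smooth states are reachable for every Lipschitz exponent.

\begin{theorem}\label{thm:reach}
There is $M=M(\Omega,\omega,a)>0$ with the following property. For every $\alpha\in\mathcal E_a$ and every $u_T$ in the domain of $e^{M\sqrt A}$, a control $c=Bc$ steers \eqref{Model} from $u_0=0$ to $u(T)=u_T$, and
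$$\|c\|_{L^2(L^2)}\le Q\|e^{M\sqrt A}u_T\|$$
with $Q$ independent of $u_T$.
\end{theorem}
\begin{proof}
We use \S\ref{S:Aux} with $\delta=T$ and $\sigma=2/a-1/2$, so that $1/2<\theta<1$. Define $\Lambda$ by $\Lambda^{\theta-1/2}=8$, and set $L=K\sqrt\Lambda$ and $M=4L$, where $K$ is given by Lemma \ref{lem:spec}. For $y\in L^2(\Omega)$, let
$$X=\|e^{-M\sqrt A}y\|,\qquad Y=\|BS(\cdot,A)y\|_{L^2(L^2)}.$$
It suffices to prove $X\le QY$. Indeed, the functional $BS(T-\cdot,A)y\mapsto(y,u_T)$ then has norm at most $Q\|e^{M\sqrt A}u_T\|$, and by \eqref{Duhamel} its Riesz representative is the required control.

Let $z\in\Sigma_{R_0}$. By \eqref{tail} and Theorem \ref{thm:moment}, there is $\psi_z^*$, vanishing on $[T,\infty)$, with the same moments as $\tilde\psi_z$ and with $\|\psi_z^*\|_\sigma\le Qe^{-\nu|z|^{1/a}}$. We apply Lemma \ref{lem:weak} and \eqref{flat} to $\tilde\psi_z-\psi_z^*$, and use \eqref{split:id} to get
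$$\Big|\frac z{z+\lambda}-\int_0^T(\psi_z+\psi_z^*)S(t,\lambda)\,dt\Big|\le Qe^{-\nu|z|^{1/a}-\nu\lambda^\theta},\qquad\lambda\ge\lambda_1.$$
Since $\theta>1/2$, this implies
\begin{equation}\label{resolvent}
\|B(z+A)^{-1}y\|\le Q|z|^{1/a}\big(Y+e^{-\nu|z|^{1/a}}X\big).
\end{equation}

For $\mu\ge R_0$, set $F_\mu(\lambda)=\exp(-L\sqrt\mu\,(1+\lambda/\mu)^\theta)$. The function $F_\mu(-z)$ is holomorphic outside $\Sigma_\mu$ and continuous up to its boundary. By \eqref{outside}, it is bounded there by $\exp(-\nu|1-z/\mu|^\theta)$. Cauchy's formula gives
$$F_\mu(A)=\frac1{2\pi\ii}\int_{\p\Sigma_\mu}F_\mu(-z)(z+A)^{-1}dz,$$
and \eqref{resolvent} yields
\begin{equation}\label{filter}
\|BF_\mu(A)y\|\le Q\mu^{1+1/a}\big(Y+e^{-\nu\mu^{1/a}}X\big).
\end{equation}
We have $F_\mu(\lambda)\ge e^{-2L\sqrt\mu}$ for $0\le\lambda\le\mu$, and $F_\mu(\lambda)\le e^{-8L\sqrt\lambda}\le e^{-4L\sqrt\mu}e^{-M\sqrt\lambda}$ for $\lambda>\Lambda\mu$. Lemma \ref{lem:spec} and \eqref{filter} therefore give
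\begin{align*}
\|\Pi_\mu y\|&\le e^{2L\sqrt\mu}\|\Pi_{\Lambda\mu}F_\mu(A)y\|\le Qe^{3L\sqrt\mu}\big(\|BF_\mu(A)y\|+e^{-4L\sqrt\mu}X\big)\\
&\le Q\mu^{1+1/a}e^{3L\sqrt\mu}Y+Qe^{-L\sqrt\mu}X.
\end{align*}
For any integer $n_0\ge\sqrt{R_0}$, it follows that
$$X\le\|\Pi_{n_0^2}y\|+\sum_{n>n_0}e^{-4L(n-1)}\|\Pi_{n^2}y\|\le Q(n_0)Y+Qe^{-Ln_0}X,$$
where the last $Q$ is independent of $n_0$. A large $n_0$ completes the proof.
\end{proof}

\subsection{Perturbation of the exponent}
We call $\alpha\in\mathcal E_a$ \emph{basic} if it belongs to $G^{1/a}$ and equals $a$ near $t=0$. We call it \emph{nondegenerate} at $t$ if $\p_\mu\beta_\mu(t)\ne0$ at $\mu=\alpha(t)$, that is, if $\ln t\ne\Gamma'(\alpha(t))/\Gamma(\alpha(t))$. For each $t$ this excludes at most one value of $\alpha(t)$.

Basic exponents are $C^{0,\gamma}$-dense in $\mathcal E_a$ for every $\gamma<1$. To see this, extend $\alpha$ by constants, translate it slightly to the right, and mollify with a $G^{1/a}$ bump. The approximations converge uniformly and have bounded Lipschitz constants. By adding small bumps, we can also make them nondegenerate at finitely many prescribed points of $(0,T]$.

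Suppose $\alpha$ is basic and nondegenerate on a compact set $E\subset(0,T]$. The implicit function theorem gives a nonvanishing real analytic function $\mathcal D$ near $\{(t,\alpha(t),0):t\in E\}$ such that $\beta_{\mu+y\mathcal D(t,\mu,y)}(t)=\beta_\mu(t)+y$. Let $P\in G^\sigma[0,T]$, $\sigma\ge1/a$, be real, supported in $E$ and uniformly small. Then
\begin{equation}\label{invert}
\tilde\alpha(t):=\alpha(t)+P(t)\,\mathcal D(t,\alpha(t),P(t)),
\end{equation}
with $\tilde\alpha=\alpha$ outside $E$, belongs to $\mathcal E_a\cap G^\sigma$ and has the kernel $k+P$ on $(0,T]$. Moreover, $\|\tilde\alpha-\alpha\|_{C^{0,\gamma}}\le Q\|P\|_{C^{0,\gamma}}$. We may therefore perturb the kernel instead of the exponent.

\begin{lemma}\label{lem:pert}
Let $k$ be $(1/a)$-regular.

\textup{(i)} If $p\in G^{1/a}$ is real with compact support in $(0,\infty)$, then $k+p$ is $(1/a)$-regular and
$$\ell_j[k+p]=\sum_{l\ge0}\binom{-j}{l}\ell_{j+l}[k]*p^{*l},$$
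where $p^{*0}$ is the Dirac mass and the sum is locally finite.

\textup{(ii)} Let $\sigma\ge1/a$, and let $\psi\in G^\sigma[0,\infty)$ vanish on $[T/2,\infty)$. If $\tilde S$ corresponds to the kernel $k(t)+\psi(T-t)$ on $(0,T]$, then, with order $a\sigma$,
\begin{equation}\label{affine}
\tilde S(T,\lambda)\sim\sum_{j\ge1}(-1)^{j+1}\big(\ell_j[k](T)-j\langle\ell_{j+1}[k],\psi\rangle\big)\lambda^{-j}.
\end{equation}
\end{lemma}
\begin{proof}
(i) Regularity is clear from \eqref{regular}. The transform of $\ell_j[k+p]$ is $s^{-1}\Phi^j(1+\Phi\hat p)^{-j}$. If $p=0$ on $(0,t_1)$, then $|\Phi\hat p|\le Qe^{-t_1\re s}$, so the binomial series converges for large $\re s$. The remainder after $n$ terms is $O(|s|^{aj}e^{-nt_1\re s})$, and hence is the transform of a distribution supported in $[nt_1,\infty)$.

(ii) Set $p=\psi(T-\cdot)$. Both $p$ and $\tilde S-S$ vanish on $[0,T/2]$, so $p*\tilde S=p*S$ on $[0,T]$. Thus $(\tilde S-S)+\lambda k*(\tilde S-S)=-\lambda p*S$, and $\tilde S-S=-\lambda p*W$ on $[0,T]$. In particular,
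$$\tilde S(T,\lambda)=S(T,\lambda)-\lambda\int_0^\infty\psi(t)W(t,\lambda)\,dt.$$
Lemmas \ref{lem:weak} and \ref{lem:point} give \eqref{affine}.
\end{proof}

\subsection{Construction of null controllable exponents}
Theorem \ref{thm:moment} can cancel all the coefficients in \eqref{affine}. However, the resulting $\psi$ need not be small, and then the new kernel need not come from an exponent. To keep the perturbation small, we first add a weak oscillation at an early time, whose convolution powers amplify the effect of the later correction.

\begin{theorem}\label{thm:main}
Let $\sigma>2/a-1$, $0<\gamma<a$, $\alpha\in\mathcal E_a$ and $\varepsilon>0$. There is $\tilde\alpha\in\mathcal E_a\cap G^\sigma$ with $\|\tilde\alpha-\alpha\|_{C^{0,\gamma}[0,T]}<\varepsilon$ whose damping factor satisfies
\begin{equation}\label{damping}
|\tilde S(T,\lambda)|\le Qe^{-\nu\lambda^\theta},\qquad\lambda>0,
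\end{equation}
for some $\theta>1/2$. For every $\Omega$ and $\omega$ as in \S1.1, the problem \eqref{Model} with exponent $\tilde\alpha$ is null controllable, and the control can be chosen such that
$$\int_\Omega c(\bm x,t)\,d\bm x=0\quad\text{for a.e. }t,\qquad\|c\|_{L^2(L^2)}\le Q\|u_0\|.$$
\end{theorem}
\begin{proof}
By \eqref{damping}, $\|e^{M\sqrt A}\tilde S(T,A)u_0\|\le Q\|u_0\|$ for every $M$. The last assertion thus follows from Theorem \ref{thm:reach} with $u_T=-\tilde S(T,A)u_0$, and it remains to construct $\tilde\alpha$.

We may assume $\sigma<2/a$, so that $\theta=1/(a\sigma)>1/2$. Fix $\gamma'\in(\gamma,a)$ and integers $J\ge2/a$ and $m\ge2/(a-\gamma')$, and set $t_0=T/(2m+\frac12)$. By density, we may assume that $\alpha$ is basic and nondegenerate at $t_0$, $T-mt_0$ and $T$. Let $k$ be its kernel. For $0<\delta\le t_0/(8m)$, define
$$I_l=[l(t_0-\delta),l(t_0+\delta)],\qquad l\ge0.$$
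No $I_l$ contains $T$. The interval $I_m$ lies in $(0,T/2)$ and meets no other $I_l$. We take $\delta$ so small that $\alpha$ is nondegenerate on $E=I_1\cup(T-I_m)\cup[T-\delta,T]$.

\emph{Step 1: the first $J$ coefficients.} Choose a nonzero $b\in G^{1/a}$ with $b\ge0$ and support in $I_1$, and define
$$p_n(t)=n^{-\gamma'}b(t)\sum_{r=1}^J2\cos(rnt),\qquad k_n=k+p_n.$$
Then $\|p_n\|_{C^{0,\gamma}}\le Qn^{\gamma-\gamma'}$. Let $\zeta=b^{*m}$ and $\zeta_r(t)=\zeta(t)e^{-\ii rnt}$ for $1\le r\le J$; these functions are supported in $I_m$. The distributions $\ell_j[k]$ are smooth away from $0$, and $p_n^{*l}$ has bounded mass and support in $I_l$. Lemma \ref{lem:pert} (i) therefore gives, for $1\le j\le J$ and $n\to\infty$,
\begin{equation}\label{echo}
\ell_j[k_n](T)=O(1),\qquad\langle\ell_{j+1}[k_n],\zeta_r\rangle=\binom{-j-1}{m}\langle\ell_{j+1+m}[k]*p_n^{*m},\zeta_r\rangle+O(1).
\end{equation}
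Put $l=j+1+m$, and let $\Phi$ and $R$ be those of Lemma \ref{lem:point} for $k$. Laplace inversion with $s=\ii rn+w$ gives
$$\langle\ell_l[k]*p_n^{*m},\zeta_r\rangle=\frac1{2\pi\ii}\int_{\re w=R}\frac{\Phi(\ii rn+w)^l}{\ii rn+w}\,\hat p_n(\ii rn+w)^m\,\hat\zeta(-w)\,dw.$$
The function $n^{\gamma'}\hat p_n(\ii rn+w)$ is uniformly bounded and tends to $\hat b(w)$. By \eqref{symbol}, the first factor divided by $(\ii rn)^{al-1}$ tends to $1$. It is bounded by $Q(1+|w|)^{al-1}$ after this division, since $al\ge1$. As $\hat\zeta(-w)$ decays rapidly, dominated convergence and \eqref{echo} yield
$$n^{-e_j}\langle\ell_{j+1}[k_n],\zeta_r\rangle\longrightarrow\binom{-j-1}{m}(\ii r)^{a(j+1+m)-1}\int_0^\infty\zeta^2dt,$$
where $e_j=a(j+1)+m(a-\gamma')-1\ge1$.

Up to nonzero row and column factors, the limit is the Vandermonde matrix of the distinct numbers $(\ii r)^a$. For large $n$, the system
$$j\sum_{r=1}^Jx_r\langle\ell_{j+1}[k_n],\zeta_r\rangle=\ell_j[k_n](T),\qquad1\le j\le J,$$
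thus has a solution with $x_r=O(n^{-1})$. Set $\psi_1=\re\sum_rx_r\zeta_r\in G^{1/a}$, so that $\|\psi_1\|_{C^{0,\gamma}}\le Qn^{\gamma-1}$. We now fix a large $n$. The real numbers
$$f_j:=j^{-1}\ell_j[k_n](T)-\langle\ell_{j+1}[k_n],\psi_1\rangle$$
vanish for $j\le J$, and $|f_j|\le Q^jj!$ by Lemmas \ref{lem:weak} and \ref{lem:point}.

\emph{Step 2: the remaining coefficients.} The kernel $k_n$ equals $\beta_a$ on some interval $(0,t_1)$, where $g'$ then vanishes. By \eqref{primitive}, $\ell_j[k_n]=\ell_j[\beta_a]$ on $(-\infty,t_1)$. Since $\ell_j[\beta_a]$ has transform $s^{aj-1}$, it obeys the scaling law
\begin{equation}\label{scaling}
\langle\ell_j[\beta_a],\xi(\cdot/\rho)\rangle=\rho^{1-aj}\langle\ell_j[\beta_a],\xi\rangle.
\end{equation}
Let $0<\rho<\min\{1,t_1,\delta\}$. Theorem \ref{thm:moment}, applied to the kernel $\beta_a$, gives a real $\xi_\rho$ that vanishes on $[1,\infty)$ and satisfies
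$$\langle\ell_1[\beta_a],\xi_\rho\rangle=0,\qquad\langle\ell_{j+1}[\beta_a],\xi_\rho\rangle=\rho^{a(j+1)-1}f_j\quad(j\ge1).$$
We have $a(j+1)-1\ge1$ whenever $f_j\ne0$, so $\|\xi_\rho\|_\sigma\le Q\rho$ with $Q$ independent of $\rho$. The function $\psi_2=\xi_\rho(\cdot/\rho)\in G^\sigma$ therefore satisfies
$$\langle\ell_{j+1}[k_n],\psi_2\rangle=f_j\quad(j\ge1),\qquad\|\psi_2\|_{C^{0,\gamma}}\le Q\rho^{1-\gamma}.$$

\emph{Step 3: conclusion.} Set $P(t)=p_n(t)+(\psi_1+\psi_2)(T-t)$ on $[0,T]$. It is supported in $E$, and its $C^{0,\gamma}$ norm is as small as we wish if we first take $n$ large and then $\rho$ small. Define $\tilde\alpha$ by \eqref{invert}. For the kernel $k_n$ and $\psi=\psi_1+\psi_2$, all the coefficients in \eqref{affine} vanish. Hence \eqref{flat} gives \eqref{damping} for $\lambda\ge1$, and Lemma \ref{lem:S} covers $\lambda<1$.
\end{proof}

For large $a$, no oscillation is needed.

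\begin{theorem}\label{thm:mono}
Suppose $a>2/3$ and $\ln T\ne\Gamma'(a)/\Gamma(a)$. For every $\sigma>2/a-1$ and $\varepsilon\in(0,T)$, there is a monotone $\tilde\alpha\in\mathcal E_a\cap G^\sigma$ with $\tilde\alpha=a$ on $[0,T-\varepsilon]$ and $|\tilde\alpha-a|\le\varepsilon$ on $[0,T]$, for which \eqref{damping} and the controllability conclusion of Theorem \ref{thm:main} hold.
\end{theorem}
\begin{proof}
We may assume $\sigma<2/a$. We start from the constant exponent, which is nondegenerate at $T$ and has $\ell_1=\beta_{1-a}$ and $\ell_2=\p_t\beta_{2-2a}$ up to time $T$. Let $\xi(t)=\exp(-(1-t)^{-a/(1-a)})$ on $[0,1)$ and $\xi=0$ on $[1,\infty)$. Then $\xi\in G^{1/a}$, $-\xi'\ge\nu\xi$, and
$$\langle\ell_2[\beta_a],\xi\rangle=-\int_0^1\beta_{2-2a}\,\xi'\,dt>0.$$
By \eqref{scaling}, there is $Q_1>0$ such that, for all small $h$, the function $\psi_1=Q_1h^{2a-1}\xi(\cdot/h)$ cancels the first coefficient in \eqref{affine}.

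We repeat Step 2 above with this $\psi_1$ and with $k_n=k$. Since $f_1=0$, we get $\|\xi_\rho\|_\sigma\le Q(h)\rho^{3a-1}$, and hence $\|\psi_2\|_{C^1}\le Q(h)\rho^{3a-2}\to0$ as $\rho\to0$. Both $\psi_1$ and $-\psi_1'$ are positive at $0$, and $\psi_2$ is supported in $[0,\rho]$. For $\rho$ small in terms of $h$, the function $P=(\psi_1+\psi_2)(T-\cdot)$ therefore satisfies
$$0\le P\le QhP',\qquad P\le Qh^{2a-1},\qquad P=0\ \text{on }[0,T-h],$$
with $Q$ independent of $h$. Differentiating \eqref{invert} gives $\tilde\alpha'=P'\,(\mathcal D(T,a,0)+o(1))$, uniformly as $h\to0$. Thus $\tilde\alpha$ is monotone for small $h$, and we conclude as in Step 3.
\end{proof}

\section{Sharpness of the thresholds}\label{S:Sharp}
Both negative results use the fact that states reached from zero are smooth away from $\omega$. This idea is taken from Halanay and Pandolfi \cite{HalPan}.

\begin{lemma}\label{lem:obstruction}
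Let $\alpha\in\mathcal E_a$ and $\mathcal O:=\Omega\setminus\overline\omega\ne\emptyset$. If $|S(T,\lambda)|\ge\nu\lambda^{-j}$ for some integer $j\ge1$ and all large $\lambda$, then \eqref{Model} is not null controllable.
\end{lemma}
\begin{proof}
Let $c\in L^2(L^2)$ vanish outside $\omega$, extend it by zero for $t>T$, and define $u$ by \eqref{Duhamel} with $u_0=0$. On the line $\re s=s_0+1$, the function $\hat u=s^{-1}\Phi(\Phi+A)^{-1}\hat c$ is bounded in $L^2(\Omega)$ and satisfies $\Delta\hat u=\Phi\hat u$ in $\mathcal O$. For a real $\chi\in C_c^\infty(\mathcal O)$, we test this equation with $\chi^2\overline{\hat u}$ and use $|\arg\Phi|\le2\pi/3$ to get
$$|\Phi|\,\|\chi\hat u\|^2+\|\chi\nabla\hat u\|^2\le4\|\chi\nabla\hat u\|\,\|\hat u\nabla\chi\|.$$
Thus $\|\chi\hat u\|\le Q|s|^{-a/2}\|\hat u\nabla\chi\|$. Iteration with nested cut-offs shows that, for every $l\ge0$, the function $\Delta^l\hat u=\Phi^l\hat u$ decays in $L^2_{\rm loc}(\mathcal O)$ faster than any power of $|s|$. Laplace inversion gives $\Delta^lu(T)\in L^2_{\rm loc}(\mathcal O)$, so $u(T)\in C^\infty(\mathcal O)$.

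Now take $y\in C_c^{2j}(\mathcal O)$ that is not $C^\infty$. It lies in the domain of $A^j$. By assumption, for large $\mu$ there is $u_0\in L^2(\Omega)$ with $S(T,A)u_0=y-\Pi_\mu y$. This state is not smooth in $\mathcal O$, so no control cancels it.
\end{proof}

\subsection{Gevrey threshold}
\begin{theorem}\label{thm:gevrey}
If $\Omega\setminus\overline\omega\ne\emptyset$ and $\alpha\in\mathcal E_a\cap G^{2/a-1}[0,T]$, then \eqref{Model} is not null controllable.
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:point} with $\sigma=2/a-1$, so that $a\sigma=2-a$. If some $\ell_j(T)$ is nonzero, the first such term dominates the expansion of $S(T,\lambda)$, and Lemma \ref{lem:obstruction} applies. Suppose instead that all of them vanish.

Let $\varepsilon=\min\{1/2,1-1/\sigma\}$. On $D$ we have $|\arg s|\le\pi/2+Q|s|^{-\varepsilon}$, so \eqref{symbol} gives $|\arg\Phi|\le\pi a/2+Q|\Phi|^{-\varepsilon/a}$. Hence $\inf_D|\Phi+\lambda|\ge1$ whenever $|\lambda|$ is large and
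\begin{equation}\label{wide}
|\arg\lambda|\le(2-a)\pi/2-|\lambda|^{-\varepsilon}.
\end{equation}
For these $\lambda$, minimizing \eqref{point} over $n$ gives $|S(T,\lambda)|\le Q\exp(-\nu|\lambda|^{1/(2-a)})$.

For $\re z\ge0$, set $w(z)=z+(1+z)^{1-\varepsilon/2}$. Then $\re w\ge\nu|1+z|^{1-\varepsilon/2}$, and $w(z)/z\to1$ as $|z|\to\infty$. Thus $|\arg w|\le\pi/2-\nu|z|^{-\varepsilon/2}$ for large $|z|$, and $\lambda=w^{2-a}$ satisfies \eqref{wide}. The function $F(z)=S(T,w(z)^{2-a})$ is therefore holomorphic on the closed right half-plane, with $|F(z)|\le Qe^{-\nu|z|}$.

A nonzero bounded holomorphic function on this half-plane satisfies $\int_{\mathbb R}(1+y^2)^{-1}\ln|F(\ii y)|\,dy>-\infty$ \cite{Koo}. Hence $F\equiv0$, and the entire function $S(T,\cdot)$ vanishes identically. This contradicts $S(T,0)=1$.
\end{proof}

\subsection{H\"older threshold}
\begin{theorem}\label{thm:holder}
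Let $\Omega\setminus\overline\omega\ne\emptyset$ and $a\le\gamma<1$. The null controllable exponents are nowhere dense in $\mathcal E_a$ for the $C^{0,\gamma}$ norm, and the constant exponent does not belong to their closure.
\end{theorem}
\begin{proof}
The constant exponent is basic and has $\ell_1(T)=\beta_{1-a}(T)\ne0$. Moreover, basic exponents with $\ell_1(T)\ne0$ are dense. Indeed, take a basic exponent that is nondegenerate at $T$, and a nonincreasing cut-off $\psi\in G^{1/a}$ supported near $0$ with $\psi(0)=1$. Then $\langle\ell_2,\psi\rangle=-\int\beta_{2-2a}\psi'dt>0$. By \eqref{invert} and \eqref{affine}, adding a small multiple of $\psi(T-\cdot)$ to the kernel gives a nearby basic exponent with a different value of $\ell_1(T)$.

Fix a basic $\alpha$ with kernel $k$ and $\ell_1(T)\ne0$. We shall prove that, for small $\varepsilon$, every $\tilde\alpha\in\mathcal E_a$ with $\|\tilde\alpha-\alpha\|_{C^{0,a}}\le\varepsilon$ satisfies
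\begin{equation}\label{stable}
\sup_{\lambda>0}\lambda|\tilde S(T,\lambda)-S(T,\lambda)|\le Q\varepsilon.
\end{equation}
Since $\lambda S(T,\lambda)\to\ell_1(T)$, the theorem then follows from Lemma \ref{lem:obstruction}.

Extend $\tilde\alpha-\alpha$ by a constant beyond $T$, and use the same cut-off for both kernels. The kernel of $\tilde\alpha$ is then $k+p$, where
$$p=k(e^w-1),\qquad w=(\tilde\alpha-\alpha)\ln t-\ln\Gamma(\tilde\alpha)+\ln\Gamma(\alpha).$$
As $\tilde\alpha(0)=\alpha(0)$, the $C^{0,a}$ norm of $w(h\,\cdot)$ on the part of $[1/2,2]$ where it is defined is at most $Q\varepsilon h^a(1+|\ln h|)\le Q\varepsilon h^{3a/4}$. The dyadic partition from Lemma \ref{lem:point} gives
$$p(t)=\varepsilon\sum_hh^{7a/4-1}p_h(t/h),\qquad\hat p(s)=\varepsilon\sum_hh^{7a/4}\hat p_h(hs).$$
Here $h\in2^{\mathbb Z}$ is bounded above, and the $p_h$ are supported in $[1/2,2]$ and bounded in $C^{0,a}$. Thus $|\hat p_h(z)|\le Q|z|^{-a}$ for $\re z\ge0$. The $p_h$ are also bounded in the Sobolev spaces $H^\mu$ for $\mu<a$. Since $-1<3a-1<2a$, the integrals $\int_{\re z=x}|z|^{3a-1}|\hat p_h|^2|dz|$ are uniformly bounded for bounded $x>0$. Summing over $h$, we obtain
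\begin{equation}\label{phat}
|\hat p(s)|\le Q\varepsilon|s|^{-a},\qquad\Big(\int_{\re s=x}|s|^{3a-1}|\hat p|^2|ds|\Big)^{1/2}\le Q(x)\varepsilon\sum_hh^{a/4}\le Q(x)\varepsilon
\end{equation}
for $\re s\ge s_0$ and $x\ge s_0$, where $s_0$ is the constant attached to $k$.

By \eqref{sector} and \eqref{phat}, both $|1+\lambda\hat k|$ and $|1+\lambda\hat k+\lambda\hat p|$ are at least $\lambda|s|^{-a}/8$ on $\re s\ge s_0$ if $\varepsilon$ is small. The continuous function $\lambda(\tilde S-S+\lambda p*W)$ has the transform
$$\frac{\lambda^3\hat p^2}{s(1+\lambda\hat k)^2(1+\lambda\hat k+\lambda\hat p)},$$
which is holomorphic on this half-plane and bounded by $Q|s|^{3a-1}|\hat p|^2\le Q|s|^{a-1}$. We may thus invert it on the line $\re s=s_0$, and \eqref{phat} gives
\begin{equation}\label{quadratic}
\lambda\big|\tilde S(T,\lambda)-S(T,\lambda)+\lambda(p*W)(T)\big|\le Q\varepsilon^2.
\end{equation}

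It remains to bound the linear term. Let $k=\beta_a$ on $(0,t_1]$. Since $|\lambda^2\hat W|\le Q|s|^{2a-1}$ on $D$, formula \eqref{contour} bounds $\lambda^2\int_0^TW\,dt$, and also $\lambda^2W$ on $[t_1,T]$, uniformly in $\lambda$. For $t\le t_1$ we may replace $\Phi$ by $s^a$, and a Hankel contour of radius $1/t$ gives $|\lambda^2W(t,\lambda)|\le Qt^{-2a}$. We write
$$\lambda^2(p*W)(T)=p(T)\,\lambda^2\int_0^TW\,dt+\int_0^T\lambda^2W(t,\lambda)\big(p(T-t)-p(T)\big)\,dt.$$
We have $|p(T)|+\|p\|_{L^1}\le Q\varepsilon$, and $|p(T-t)-p(T)|\le Q\varepsilon t^a$ for $t\le T/2$. The right-hand side is therefore at most $Q\varepsilon$ in modulus. Together with \eqref{quadratic}, this proves \eqref{stable}.
\end{proof}

\section{Concluding remarks}
A uniformly small variation of the exponent can change the damping of high frequencies at a prescribed time from algebraic to stretched exponential, and thereby make subdiffusion null controllable from any nonempty open set. The initial value $\alpha(0)$ does not decide controllability, but it fixes the two thresholds $2/\alpha(0)-1$ and $\alpha(0)$.

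The construction uses the Riemann--Liouville form of the model in \cite{LLQ}. In the Caputo-type model of \cite{Zheng}, the role of $\ell_1$ is played by the prescribed positive kernel, so the first coefficient cannot be cancelled in this way.

Several questions remain. We do not know whether monotone null controllable exponents exist for $a\le2/3$, or how large the set of terminal times can be at which one exponent is null controllable. We have also not estimated how the control cost depends on the size of the perturbation.

\end{document}
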